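# Nussbaum-Gain Control with Unknown Time-varying Gains: An Exact Semimartingale Criterion for the Non-monotone Boundedness Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect prescribed performance framework of Li, Wang and Huang rests on a Nussbaum lemma in which the gain varies with time and the Nussbaum argument may decrease. That lemma is false in general, and this paper determines the gains for which it is true. Gains may be random, and are assumed càdlàg, bounded, and bounded away from zero with a fixed sign. For a class of Nussbaum functions containing the usual ones, the lemma holds, uniformly in probability over causal solutions, if and only if the gain is a semimartingale up to infinity. For deterministic gains this means bounded variation. Under a superlinear growth assumption, an integral test identifies exactly the Nussbaum functions with this property. Consequently, given the filtered reference, the unmodified controller almost surely keeps its prescribed performance under every semimartingale gain. For a deterministic gain, it avoids finite escape on all plants, from all admissible initial times and states, exactly when the variation is finite immediately before every instant. A smooth state-dependent gain arbitrarily close to a constant can cause finite escape.

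***Index terms:*** Nussbaum function, unknown time-varying gains, prescribed performance, semimartingale.

## I. Introduction

Since [2], adaptive control with an unknown control direction has commonly been analyzed through the inequality
$$\dot V\le\big(\eta(t)N(\chi)+a\big)\dot\chi,\qquad V\ge0. \tag{1}$$
Here $\eta$ is the unknown gain, $N$ is a Nussbaum function and $a$ is a constant. A Nussbaum lemma concludes from (1) that $V$ and $\chi$ are bounded.

For a constant gain, (1) can be integrated whatever the sign of $\dot\chi$ [3]. A finite-interval lemma for time-varying gains was stated in [4], and the use of such lemmas was re-examined in [5]. Chen [6] treated arbitrary time-varying gains when $\chi$ is monotone, and designs such as [7] add damping to enforce monotonicity. Static funnel controllers [8] avoid (1) altogether.

In adaptive tracking, however, $\dot\chi$ contains feedforward terms and changes sign. Li, Wang and Huang [1, Lemma 4] therefore assert boundedness with both a time-varying gain and a sign-indefinite $\dot\chi$. Their proof multiplies an upper bound for $\eta N(\chi)$ by $\dot\chi$, which is invalid when $\dot\chi<0$. Section IV gives a counterexample.

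This suggests a question that appears not to have been studied: *which gains can be tolerated when the Nussbaum argument is free to reverse?* Smoothness and small amplitude turn out to be insufficient, whereas Brownian roughness can be harmless. The contributions are as follows.

- Under Assumptions 1 and 2 on $N$, the solutions of (1) are uniformly bounded in probability exactly when $\eta$ is a semimartingale up to infinity (Theorem 1).
- Given Assumption 1, the integral test in Assumption 2 is necessary for this conclusion (Theorem 2).
- The tracking controller of [1] almost surely keeps its performance bound under semimartingale gains. Boundedness and asymptotic tracking of the filtered reference hold under semimartingales up to infinity (Theorem 3).
- For deterministic gains, the possibility of finite escape of that controller is characterized exactly (Theorem 4).

The proofs read (1) as a budget constraint, with $V$ as cash, $\eta$ as a price and $-\int_0^\chi N$ as a holding. The necessity in Theorem 1 then relies on the no-arbitrage form of the Bichteler–Dellacherie theorem due to Beiglböck, Schachermayer and Veliyev [9]; see also [10], [11]. The sufficiency proof adapts the classical Osgood–Bihari comparison to the running maximum of a stochastic integral.

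Section II formulates the problem, Section III presents the results, Section IV gives examples and Section V concludes. Two constructions are deferred to the Appendix.

*Notations:* Processes live on a filtered probability space satisfying the usual conditions. Càdlàg means right-continuous with left limits. We write $(H\cdot\eta)_t=\int_{(0,t]}H\,d\eta$. A simple integrand is a finite sum of terms $h\mathbf 1_{(S,S']}$, where $S\le S'$ are stopping times and $h$ is bounded and $\mathcal F_S$-measurable. The length of an interval $J$ is $|J|$.

## II. Preliminaries and Problem Statement

### A. The Tracking Loop of the Indirect Framework

In [1], a distributed filter gives each agent an estimate $\hat y$ of the leader's output $y_0$. The filter does not depend on the agents' states, so one agent can be treated at a time. We take as given a deterministic $\hat y$ with bounded derivatives of orders $0,\dots,n$ and with $|\hat y-y_0|\le\beta_f(t)$.

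The agent has order $n\ge2$, smooth known regressors $\varphi_k$ and an unknown constant vector $\theta$:
$$\dot x_k=x_{k+1}+\theta^T\varphi_k(x_1,\dots,x_k)\quad(k<n),\qquad \dot x_n=\eta u+\theta^T\varphi_n(x). \tag{2}$$
Let $\beta(t)=(\beta_0-\beta_\infty)e^{-\iota t}+\beta_\infty$, where $\beta_0>\beta_\infty>0$ and $\iota>0$. Define
$$\zeta=\frac{x_1-\hat y}{\beta},\quad \mu=\frac{2}{\beta(1-\zeta^2)},\quad e_1=\ln\frac{1+\zeta}{1-\zeta},\quad e_k=x_k-\alpha_{k-1}-\hat y^{(k-1)}.$$
Initial states are deterministic and satisfy $|\zeta|<1$.

Fix $c_k>0$ and $\Gamma=\Gamma^T>0$. We write the controller of [1] in the standard tuning-function form [12]. Set $\alpha_1=-c_1e_1/\mu-\hat\theta^T\varphi_1+\zeta\dot\beta$ and $\tau_1=\mu e_1\varphi_1$. For $2\le k\le n$, set
$$\omega_k=\varphi_k-\sum_{j<k}\frac{\partial\alpha_{k-1}}{\partial x_j}\varphi_j,\qquad \tau_k=\tau_{k-1}+\omega_ke_k,$$
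$$\begin{aligned}\alpha_k={}&-c_ke_k-\mu_ke_{k-1}-\hat\theta^T\omega_k+\frac{\partial\alpha_{k-1}}{\partial t}+\sum_{j<k}\frac{\partial\alpha_{k-1}}{\partial x_j}x_{j+1}\\&+\frac{\partial\alpha_{k-1}}{\partial\hat\theta}\Gamma\tau_k+\sum_{j=2}^{k-1}e_j\frac{\partial\alpha_{j-1}}{\partial\hat\theta}\Gamma\omega_k,\end{aligned}$$
where $\mu_2=\mu$ and $\mu_k=1$ for $k>2$. The control and update laws are
$$\bar u=-\alpha_n-\hat y^{(n)},\qquad u=N(\chi)\bar u,\qquad \dot\chi=e_n\bar u,\qquad \dot{\hat\theta}=\Gamma\tau_n. \tag{3}$$
For $V_n=\frac12\sum_k e_k^2+\frac12(\theta-\hat\theta)^T\Gamma^{-1}(\theta-\hat\theta)$, the usual cancellations [1], [12] give
$$\dot V_n=-\sum_kc_ke_k^2+\big(\eta N(\chi)+1\big)\dot\chi. \tag{4}$$

### B. Problem Formulation

A *gain* is an adapted càdlàg process $\eta$ with values in a deterministic interval $[\eta_1,\eta_2]$, where $\eta_1\eta_2>0$. Deterministic gains are included.

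**Definition 1.** A pair $(V,\chi)$ is *admissible* if it is adapted, has locally absolutely continuous paths on $[0,\infty)$, has deterministic initial values, and satisfies (1) almost everywhere. The gain is *safe* if, for every $(V_0,\chi_0)$,
$$\lim_{R\to\infty}\ \sup\ \mathbb P\Big(\sup_{t\ge0}\,(V_t+|\chi_t|)\ge R\Big)=0,$$
where the outer supremum is over admissible pairs starting at $(V_0,\chi_0)$.

**Definition 2.** A gain is a *semimartingale up to infinity* if it converges almost surely and $(\eta_{t/(1-t)})_{0\le t\le1}$ is a semimartingale in the time-changed filtration. That is, this process is a local martingale plus an adapted process of finite variation on $[0,1]$.

There are two objectives.

- $\mathcal O_1$: Characterize the safe gains.
- $\mathcal O_2$: Determine the consequences for the closed loop (2), (3).

Let $F(s)=\int_0^sN$. For $\sigma=\pm1$ and $D>0$, let $J_\sigma(D)$ be the connected component of $\{s:\sigma F(s)>-D\}$ containing $0$. Put
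$$\Pi_\sigma(D)=\sup_{s\in J_\sigma(D)}|F(s)|.$$

**Assumption 1.** $N$ is smooth, and $|J_\sigma(D)|=o(D)$ as $D\to\infty$ for $\sigma=\pm1$.

**Assumption 2.** $\displaystyle\int_1^\infty\frac{dD}{\Pi_\sigma(D)}=\infty$ for $\sigma=\pm1$.

Under Assumption 1, the intervals $J_\sigma(D)$ are bounded and increase to $\mathbb R$, and $\sigma F=-D$ at their endpoints. The function $\Pi_\sigma$ is nondecreasing.

**Remark 1.** The assumptions cover the customary choices. Let $N$ be smooth and either odd or even. Put $m_\pm(s)=\max_{[0,s]}(\pm F)$, and suppose $m_\pm(s)/s\to\infty$. For $D=\min\{m_+(s),m_-(s)\}$, symmetry gives $J_\sigma(D)\subset[-s,s]$. Hence Assumption 1 holds.

Suppose also that, for some $\delta\in(0,1]$, each of $m_+\ge\delta m_-$ and $m_-\ge\delta m_+$ holds at arbitrarily large $s$. By continuity, both hold together at arbitrarily large $s$. There $\Pi_\sigma(D)\le D/\delta$, so $[D/2,D]$ contributes at least $\delta/2$ to the integral. Hence Assumption 2 holds. This applies to $s^2\cos s$, to $e^{s^2}\cos(\pi s/2)$, and to the function $e^{s^2}\sin(\pi s/2)$ used in [1].

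### C. Auxiliary Lemmas

The first lemma follows from dominated convergence for stochastic integrals [13, Ch. IV].

**Lemma 1.** If $S$ is a semimartingale on $[0,1]$, then the variables $\sup_t|(H\cdot S)_t|$, with $H$ predictable and $|H|\le1$, form a family bounded in probability.

**Lemma 2** [9, Theorem 1.6]. Let $S$ be a bounded adapted càdlàg process on $[0,1]$ that is not a semimartingale. Then there are $\alpha>0$, numbers $\delta_m\to0$ and simple integrands $H^m$ such that
$$|H^m|\le\delta_m,\qquad H^m\cdot S\ge-\delta_m,\qquad \mathbb P\big((H^m\cdot S)_1\ge\alpha\big)\ge\alpha.$$

Since $\chi$ cannot jump, a continuous version on the half-line is needed.

**Lemma 3.** Let $\eta$ be a positive gain that is not a semimartingale up to infinity. Then some $p>0$ has the following property. Let $\epsilon,R>0$, and let $T\ge0$ be such that $\eta$ is a semimartingale on $[0,T]$ (the choice $T=0$ is always allowed). There are a deterministic $T'<\infty$ and an adapted process $Z$ with Lipschitz paths, vanishing outside $[T,T']$, such that $Y_t=\int_0^t\eta\,dZ$ satisfies
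$$|Z|\le\epsilon,\qquad Y\ge-\epsilon,\qquad \mathbb P(Y_{T'}>R)>p.$$

***Proof:*** This is proved in Appendix A. ∎

## III. Exact Conditions for Boundedness and Prescribed Performance

Replacing $(\eta,N)$ by $(-\eta,-N)$ preserves (1), the closed-loop state equations and both assumptions. In the proofs we therefore take $\eta>0$, and write $J=J_+$ and $\Pi=\Pi_+$.

### A. Analysis of the Nussbaum Inequality

#### 1) Condition on the Gain

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $a\in\mathbb R$. For a gain $\eta$, the following are equivalent:

(i) $\eta$ is safe;

(ii) $\eta$ is a semimartingale up to infinity.

If $\eta$ is a semimartingale on every bounded interval, they are also equivalent to:

(iii) every admissible pair is almost surely bounded.

***Proof:*** The proof has three phases.

***Phase 1: (ii) implies (i).*** For an admissible pair, define
$$W_t=V_0-\eta_0F(\chi_0)-a\chi_0-(F(\chi)\cdot\eta)_t.$$
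The process $F(\chi)$ is continuous and locally of finite variation. Integration by parts in (1) therefore has no covariation term, and yields
$$0\le V_t\le W_t+\eta_tF(\chi_t)+a\chi_t. \tag{5}$$
Let $\kappa=3/\eta_1$. Choose a deterministic $D_0>0$, common to all pairs starting at $(V_0,\chi_0)$, such that
$$W_0\le D_0,\qquad \chi_0\in J(\kappa D_0),\qquad |a|\,|J(\kappa D)|\le D\quad\text{for all }D\ge D_0.$$
For $D\ge D_0$, we claim that
$$W<2D\ \text{on }[0,t)\quad\Longrightarrow\quad\chi\in\overline{J(\kappa D)}\ \text{on }[0,t]. \tag{6}$$
Indeed, if $\chi$ reached an endpoint before $t$, then (5) would give $V<2D-3D+D=0$.

Set $T_0=0$, and recursively
$$T_{k+1}=\inf\{t\ge T_k:W_t\ge2D_k\},\qquad D_{k+1}=W_{T_{k+1}}\ \text{ if }T_{k+1}<\infty.$$
Right-continuity gives $D_{k+1}\ge2D_k$. Since $W$ is bounded on compact intervals, $T_k\to\infty$. Moreover, $W<2D_k$ on $[0,T_{k+1})$. By (6), the predictable process
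$$H=-\sum_{k\ge0}\frac{F(\chi)}{\Pi(\kappa D_k)}\mathbf 1_{(T_k,T_{k+1}]}$$
satisfies $|H|\le1$. On $\{T_m<\infty\}$, monotonicity of $\Pi$ gives
$$(H\cdot\eta)_{T_m}\ge\sum_{k<m}\frac{D_{k+1}-D_k}{\Pi(\kappa D_k)}\ge\int_{D_0}^{D_m}\frac{dD}{\Pi(\kappa D)}.$$

Let $R>D_0$. If $W_t\ge2R$ at some $t\in[T_m,T_{m+1})$, then $D_m>R$. Consequently,
$$\mathbb P(W_t\ge2R\text{ for some }t)\le\mathbb P\left(\sup_t(H\cdot\eta)_t\ge\int_{D_0}^R\frac{dD}{\Pi(\kappa D)}\right). \tag{7}$$
By Assumption 2 and Lemma 1, the right side tends to zero as $R\to\infty$, uniformly over the pairs. Outside the event on the left, (5) and (6) give
$$|\chi|\le|J(\kappa R)|,\qquad V\le3R+\eta_2\Pi(\kappa R) \tag{8}$$
for all time. Thus $\eta$ is safe.

***Phase 2: (i) implies (ii).*** Suppose (ii) fails. Pick $\chi_0$ with $N(\chi_0)\ne0$. For some $\epsilon\in(0,1]$, the function $F$ has a smooth local inverse $G$ on $[F(\chi_0)-\epsilon,F(\chi_0)+\epsilon]$, with $G(F(\chi_0))=\chi_0$ and $|G-\chi_0|\le1$. Take $Z,Y$ from Lemma 3 with $T=0$, and put
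$$\chi=G(F(\chi_0)+Z),\qquad V=1+|a|+Y+a(\chi-\chi_0). \tag{9}$$
Then (1) holds with equality, and $V\ge1+Y\ge0$. The initial values do not depend on $R$, while $\mathbb P(\sup V>R)>p$. Hence $\eta$ is not safe.

***Phase 3: Equivalence with (iii).*** Clearly (i) implies (iii). Suppose $\eta$ is a semimartingale on bounded intervals but (ii) fails. Apply Lemma 3 with parameters $(\epsilon2^{-k},k)$, $k\ge1$, on successive disjoint intervals tending to infinity. Let $Z$ be the sum of the resulting processes.

Then (9) defines a single admissible pair. At the end of the $k$th interval, $V>k$ with probability greater than $p$. Therefore $\mathbb P(\sup V=\infty)\ge p$. ∎

**Remark 2.** A deterministic càdlàg function on $[0,1]$ is a semimartingale exactly when it has finite variation [14, I.4.28]. Thus a deterministic gain is safe exactly when its total variation $\operatorname{Var}\eta$ on $[0,\infty)$ is finite. In that case, (7) shows that (8) holds whenever
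$$\int_{D_0}^R\frac{dD}{\Pi(\kappa D)}>\operatorname{Var}\eta.$$
For a deterministic $C^1$ gain, all admissible pairs are bounded if and only if $\dot\eta\in L^1$. The ratio $\eta_2/\eta_1$, which enters the monotone theory [6], plays no part in these criteria.

#### 2) Condition on the Nussbaum Function

**Theorem 2.** Suppose Assumption 1 holds and Assumption 2 fails. For every $a$, there is a smooth deterministic gain of bounded variation that has an unbounded admissible pair.

***Proof:*** We may assume that the integral converges for $\sigma=1$. Put $D_k=2^kD_0$ and $\epsilon_k=4D_k/\Pi(D_k)$. Since
$$\epsilon_k\le8\int_{D_k/2}^{D_k}\frac{dD}{\Pi(D)},$$
a large $D_0$ gives $\sum_k\epsilon_k\le1$. It also gives $|a||J(D_k)|\le D_k$ for all $k$. We have $\Pi(D_k)\ge4D_k$, whereas $F\ge-D_k$ on $\overline{J(D_k)}$. Hence some $s_k$ in this interval satisfies $F(s_k)=\Pi(D_k)$.

Define $V$ by equality in (1). On $[k,k+1]$, start from $(\eta,\chi,V)=(1,0,4D_k)$ and make four successive smooth moves, each flat at its endpoints:

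1. Raise $\eta$ to $1+\epsilon_k$.
2. Move $\chi$ to $s_k$.
3. Lower $\eta$ to $1$.
4. Return $\chi$ to $0$.

Throughout, $V\ge4D_k-2D_k-D_k>0$. At the end, $V=4D_k+\epsilon_kF(s_k)=4D_{k+1}$. Thus $V$ is unbounded, while $\operatorname{Var}\eta=2\sum_k\epsilon_k<\infty$. ∎

### B. Analysis of the Closed Loop

**Theorem 3.** Consider (2), (3) under Assumptions 1 and 2.

(a) If the gain is a semimartingale on every bounded interval, then almost surely the solution exists on $[0,\infty)$ and
$$|x_1(t)-y_0(t)|<\beta_f(t)+\beta(t)\qquad\text{for all }t\ge0.$$

(b) If the gain is a semimartingale up to infinity, then in addition, almost surely, all closed-loop signals are bounded and $x_1-\hat y\to0$.

***Proof:*** For each path of $\eta$, the closed loop is an ordinary differential equation that is locally Lipschitz in the state on $\{|\zeta|<1\}$. Its maximal solution is unique and depends causally on $\eta$.

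Assume the hypothesis of (b). Put $U=V_n+\int_0^t\sum_kc_ke_k^2\,ds$, and let $S_R$ be the first time that $U+|\chi|\ge R$. Before $S_R$, the variables $e_k,\hat\theta,\chi$ are bounded and $|\zeta|$ is bounded away from $1$. Recursively, $x_1,\alpha_1,x_2,\dots,x_n,u$ are bounded. So the solution cannot terminate before $S_R$.

By (4), the pair $(U,\chi)$ stopped at $S_R$ is admissible with $a=1$. Theorem 1 gives $\mathbb P(S_R<\infty)\to0$. Hence, almost surely, the solution is global, all signals are bounded and $e_1\in L^2$. Since $\dot e_1$ is bounded, Barbalat's lemma gives $e_1\to0$. The performance bound follows from $|\zeta|<1$.

For (a), apply (b) to the stopped gains $\eta_{t\wedge T}$, $T=1,2,\dots$, and use causality. ∎

**Remark 3.** Part (a) covers persistently fluctuating gains, such as $2+\sin B_t$ for a Brownian motion $B$. Part (b) covers every gain whose magnitude is a supermartingale, which models an actuator that degrades in conditional mean. In a network the theorem applies agent by agent, so the gains may be dependent and have different signs.

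### C. A Converse for the Closed Loop

The pairs in (9) need not be closed-loop trajectories. The next theorem shows that infinite variation also obstructs the controller itself.

**Theorem 4.** Let Assumptions 1 and 2 hold. For a deterministic gain $\eta$, the following are equivalent:

(i) for every plant (2), filtered reference, choice of design parameters, initial time and initial state with $|\zeta|<1$, the solution under (3) exists for all later times;

(ii) for every $T>0$, the gain has finite variation on some interval $(T-h,T)$ with $h>0$.

If (ii) fails, finite escape occurs with $n=2$ and $\hat y=0$, for any given design parameters.

Moreover, for each $\epsilon\in(0,1)$, finite escape occurs for some second-order plant with a smooth time-invariant gain $g(x)$ satisfying $|g-1|\le\epsilon$.

***Proof:*** Suppose (ii) holds and a maximal solution ends at $T<\infty$. Choose $t'$ in its interval of existence so that $\eta$ has finite variation on $[t',T)$. Replace $\eta$ by $\eta(T-)$ from $T$ onward. Theorem 3(b), started at $t'$, confines the solution on $[t',T)$ to a compact subset of the domain. This contradicts maximality.

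The escaping solutions are constructed in Appendix B. ∎

**Remark 4.** The last assertion shows that [1, Theorem 2] fails for state-dependent gains. The closed-loop converse proved here concerns deterministic gains and existence of solutions. We do not claim that the hypothesis of Theorem 3(b) is necessary for closed-loop boundedness.

## IV. Illustrative Examples

**1) A smooth gain that is not safe.** Take $N(s)=e^{s^2}\sin(\pi s/2)$, $\chi=1+\frac12\sin t$ and $\eta=1+\epsilon\cos t$, with $0<\epsilon<1$. Impose equality in (1). Over each period, $V$ increases by
$$\frac\epsilon2\int_0^{2\pi}N(\chi(t))\cos^2t\,dt>0.$$
For large $V(0)$, the function $V$ is positive and unbounded. This contradicts [1, Lemma 4].

**2) A rough gain that is safe.** Let $\eta_t=2+\sin B_{1-e^{-t}}$, in the time-changed Brownian filtration. By Itô's formula, it is a semimartingale up to infinity. Thus, on each fixed plant and initial state, the controller succeeds with probability one. Almost every path nevertheless has infinite variation on every interval. By Theorem 4, almost every path causes finite escape on some plant chosen with knowledge of that path.

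**3) Theorem 3(b) does not extend to all gains in (a).** Take $n=2$, $\varphi_1=0$, $\varphi_2=1$, $\theta\ne0$ and $\hat y=0$. Let $\eta$ be deterministic, continuous, nonconstant and $P$-periodic.

Suppose $(e_1,e_2,\hat\theta,\chi)$ is bounded and $x_1\to0$. Since $\ddot x_1$ is bounded, $x_2\to0$. It follows that $e_2,\dot\chi,\dot{\hat\theta}\to0$ and $u=N(\chi)\hat\theta+o(1)$. Along a subsequence, $u(kP+\cdot)$ therefore converges uniformly on $[0,P]$ to a constant $u^*$. Integrating $\dot x_2=\eta u+\theta$ gives $\eta u^*+\theta\equiv0$, which is impossible.

## V. Conclusion

For Nussbaum functions satisfying Assumptions 1 and 2, the non-monotone lemma holds uniformly in probability exactly for semimartingales up to infinity. Given Assumption 1, the integral test is also exact. These results justify the tracking controller of [1] for a large class of random gains, and characterize the deterministic gains under which it can escape in finite time. An exact condition for closed-loop boundedness on the infinite horizon remains open.

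## Appendix

### A. Proof of Lemma 3

***Step I: Simple integrands.*** We first find $p>0$ such that, for all $\delta,R>0$, some simple $H$ vanishing after a deterministic time satisfies
$$|H|\le\delta,\qquad H\cdot\eta\ge-\delta,\qquad\mathbb P\big((H\cdot\eta)_\infty>R\big)>2p. \tag{A.1}$$

If $\eta$ converges almost surely, apply Lemma 2 after the time change. Take $H=(2R/\alpha)H^m$ with $m$ large, and cut it off at a large deterministic time. This gives (A.1) with $p=\alpha/4$.

Otherwise, there are rationals $v<w$ such that $\eta$ upcrosses $[v,w]$ infinitely often with a positive probability, which we call $4p$. Let $H=\delta/(1+\eta_2)$ from each successive time that $\eta\le v$ until the next time that $\eta\ge w$, and let $H=0$ otherwise. Each completed round adds at least $\delta(w-v)/(1+\eta_2)$. An unfinished round loses at most $\delta$. Keeping sufficiently many rounds, up to a sufficiently large time, gives (A.1).

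***Step II: Delaying the start.*** By Lemma 1, there is $\delta'\in(0,\delta/2]$ such that $|H|\le\delta'$ implies $\mathbb P(|(H\cdot\eta)_T|>\delta/2)<p$. Take $H$ from Step I with parameters $(\delta',R+\delta)$, and replace it by
$$H\,\mathbf 1_{(T,\infty)}\mathbf 1_{\{|(H\cdot\eta)_T|\le\delta/2\}}.$$
The new integrand vanishes on $[0,T]$ and satisfies (A.1) with $p$ in place of $2p$.

***Step III: Smoothing.*** Extend $H$ by zero to negative times. For $0<h\le1$, put
$$Z^h_t=-\frac1h\int_{t-h}^tH_s\,ds,\qquad Y^h_t=\int_0^t\eta\,dZ^h.$$
The process $Z^h$ is adapted and Lipschitz, with $|Z^h|\le\delta$.

Fix a path. Let $s_1<\dots<s_m$ be the jump times of $H$, and let $\Delta_j=H_{s_j+}-H_{s_j}$. For small $h$, the function $Y^h$ is monotone on each $[s_j,s_j+h]$ and constant between these intervals. Right-continuity of $\eta$ gives, as $h\to0$,
$$Y^h_{s_j+h}\to-\sum_{i\le j}\Delta_i\eta_{s_i}=(H\cdot\eta)_{s_j}-H_{s_j+}\eta_{s_j}\ge-\delta(1+\eta_2).$$
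For $j=m$, the limit is $(H\cdot\eta)_\infty$. By Fatou's lemma, some deterministic $h$ therefore satisfies
$$\mathbb P\Big(\inf_tY^h_t>-\delta(2+\eta_2),\ Y^h_\infty>R\Big)>p.$$
Let $Z=Z^h$ until $Y^h$ reaches $-\delta(2+\eta_2)$. If that happens, bring $Z$ linearly to zero in one time unit and keep it there. Then $Y\ge-2\delta(1+\eta_2)$ on every path. Taking $\delta=\epsilon/(2+2\eta_2)$ completes the proof. ∎

### B. Construction for Theorem 4

Suppose $\eta>0$ has infinite variation on every interval $(t,T)$. Take $n=2$, $\hat y=0$, $\theta=0$, $\varphi_1=0$, and a scalar regressor $\varphi_2=\varphi$ to be constructed. Then $\alpha_1$ depends only on $(t,x_1)$, and
$$\bar u=b+\hat\theta\varphi,\qquad b=c_2e_2+\mu e_1-\dot\alpha_1,\qquad\dot\alpha_1=\partial_t\alpha_1+x_2\partial_{x_1}\alpha_1.$$
Put $E=e_2^2/2$ and $Q=\hat\theta^2/(2\Gamma)$. While $e_2,\hat\theta>0$, the closed loop is equivalent to
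$$\dot x_1=x_2,\qquad\dot x_2=\eta N(\chi)\dot\chi/e_2,\qquad\dot Q=\dot\chi-e_2b, \tag{A.2}$$
$$\varphi=(\dot\chi/e_2-b)/\hat\theta. \tag{A.3}$$
We prescribe $\chi$, solve (A.2), and recover $\varphi$ from (A.3). Note that $\dot E=\eta N(\chi)\dot\chi-e_2\dot\alpha_1$.

***Step I: A priori estimates.*** For $0\le t\le T$ and $|x_1|\le\beta(T)/2$, some constant $C>0$ satisfies
$$|\alpha_1|\le C,\qquad|x_2|+|e_2b|+|e_2\dot\alpha_1|\le C(1+E).$$
Let $E_0=1+(C+1)^2/2$ and $\delta=\frac12\min\{1,\beta(T)\}$. Choose $\ell\in(0,T)$ such that
$$C\ell\sum_{k\ge0}(E_0+k+4)2^{-k}<\delta. \tag{A.4}$$
Choose an open interval $I$ on which $N\ne0$, with $|I|\le1$ and $\eta_2\int_I|N|<1$.

Start at $t_0=T-\ell$ with $x_1=0$, $e_2=\sqrt{2E_0}$, $\hat\theta=\sqrt{6\Gamma}$ and $\chi\in I$. Define $Y(t)=\frac12+\int_{t_0}^t\eta N(\chi)\dot\chi\,ds$. We shall construct increasing times $t_k$, with $0<T-t_k\le\ell2^{-k}$, such that
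$$\chi\in I\ \text{ and }\ k<Y<k+2\ \text{ on }[t_k,t_{k+1}],\qquad Y(t_{k+1})>k+1. \tag{A.5}$$

Assume (A.5) through some stage. As long as $C\int_{t_0}^t(1+E)\,ds\le\delta$, we have
$$|x_1|\le\delta,\qquad|E-E_0-Y|\le1,\qquad Q>1.$$
Thus $1+E\le E_0+k+4$ on $[t_k,t_{k+1}]$. By (A.4), the integral bound is never reached, so these estimates persist through that stage. They also give
$$E\ge E_0+k-1,\qquad x_2\ge1\qquad\text{on }[t_k,t_{k+1}]. \tag{A.6}$$
In particular, (A.2) has a solution there with $e_2,\hat\theta>0$.

***Step II: Planning one stage.*** Suppose $\chi(t_k)\in I$ and $k<Y(t_k)<k+1$. We continue $\chi$ smoothly from any prescribed initial slope. First bring the slope to zero, quickly enough to preserve these open conditions. Then fix $q>0$ with $F(\chi)+q\in F(I)$.

Since $\eta$ is bounded and has infinite variation before $T$, there are later times $r_1<s_1<\dots<r_m<s_m<T$ with $\eta(r_j)>\eta(s_j)$ and
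$$q\sum_j\big(\eta(r_j)-\eta(s_j)\big)>2.$$
Raise $F(\chi)$ monotonically by $q$ just after $r_j$, and lower it by $q$ just after $s_j$. By right-continuity, sufficiently short moves make this round increase $Y$ by at least $q(\eta(r_j)-\eta(s_j))/2$. During the round, $Y$ exceeds its starting value by an amount in $[0,1)$, because $\eta_2q<1$.

Stop after the first round that ends with $Y>k+1$. Keep $\chi$ constant until some $t_{k+1}\in[T-\ell2^{-k-1},T)$. Then (A.5) holds.

***Step III: Realizing the stage by a smooth regressor.*** Suppose $f_k\in C^\infty(\mathbb R)$ is such that the closed loop with $\varphi=f_k(x_1)$ satisfies (A.5) up to $t_k$. For $k=0$, take $f_0=0$.

Continue $\chi$ as in Step II, matching $\dot\chi(t_k)$, and solve (A.2). The right side of (A.3) is Lipschitz on $[t_k,t_{k+1}]$ and equals $f_k(x_1(t_k))$ at $t_k$. Since $\dot x_1\ge1$, it is also a Lipschitz function of $x_1$. Join it to $f_k$ on the left and extend it by a constant on the right. This gives a locally Lipschitz regressor whose closed-loop solution is the planned one.

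Approximate this regressor uniformly by a smooth $f_{k+1}$ that agrees with $f_k$ on $(-\infty,x_1(t_k)]$. The solution up to $t_k$ is unchanged. By Gronwall's inequality, the state, $\dot\chi$ and $Y$ change arbitrarily little on $[t_k,t_{k+1}]$. Since the conditions in (A.5) are open, they are preserved. This completes the induction.

***Step IV: Extension to the plane.*** The resulting solution has $x_1\uparrow x^*\le\delta$ as $t\uparrow T$, and (A.6) gives $x_2\to\infty$. The functions $f_k$ define a smooth $f$ on $(-\infty,x^*)$.

Because $x_2\to\infty$, the orbit is closed in $\mathbb R^2$. For any $h>0$, it lies in the open strip $-h<x_1<x^*$. Choose $\psi\in C^\infty(\mathbb R^2,[0,1])$ equal to $1$ on the orbit, with closed support in the strip. Then $\varphi(x)=\psi(x)f(x_1)$, extended by zero, is smooth on $\mathbb R^2$. Its closed loop has the constructed solution, which escapes at $T$.

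For the state-dependent assertion, apply the construction with $T=1$ and
$$\eta(t)=1+\epsilon(1-t)\sin\frac1{1-t}\quad(t<1),\qquad\eta(t)=1\quad(t\ge1).$$
This gain has infinite variation before $1$. The solution with regressor $f(x_1)$ is smooth and extends slightly before $t_0$ with $x_2>0$. Hence time is a smooth function $t(x_1)$ on $(-h,x^*)$ for small $h$. The gain
$$g(x)=1+\psi(x)\big(\eta(t(x_1))-1\big),$$
extended by $1$, is smooth and satisfies $|g-1|\le\epsilon$. It produces the same escaping solution. ∎
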